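\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Nl}{\mathcal N^{\lim}}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A derivative-free method for problems with geometric constraints]
{A derivative-free penalty method with optimal evaluation complexity
for problems with geometric constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
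\maketitle

{\small\noindent\textbf{Abstract.}
Sparsity, rank, and complementarity constraints confine the variable to a closed set that is easy to project onto but is neither convex nor smooth. We study such problems when the objective and the remaining constraints are black boxes that can be evaluated only on this set. We give a penalty method that, on every closed subset of $\R^n$, comes arbitrarily close to an $\eps$-stationary point with $O(n\eps^{-2})$ evaluations. The bound contains no constant that depends on the shape of the set. It equals the cost of finite differences without constraints, and we prove that it is optimal in high dimension. To attain it, the method uses exponentially many projections in $n$; with polynomially many it needs $O(n^{3/2}\eps^{-2})$ evaluations. Feasible accumulation points are Mordukhovich stationary under asymptotic regularity. If the geometric constraint is the only constraint, a parameter-free variant accumulates at Bouligand stationary points for every continuously differentiable objective.
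\par\medskip
\noindent\textbf{Keywords.} Geometric constraints $\cdot$ Derivative-free optimization $\cdot$ Unrelaxable constraints $\cdot$ Evaluation complexity
\par\medskip
\noindent\textbf{AMS subject classifications.} 49J52, 90C26, 90C56, 90C60
\par}

\section{Introduction}
\noindent Many optimization models restrict their variables to a set with a rigid structure: vectors with few nonzero entries, matrices of low rank, or pairs of controls that must not be active together. Such \emph{geometric constraints} are covered by the problem
\begin{equation}\label{P}\tag{P}
\min\ f(x)\quad\text{s.t.}\quad G(x)\in C,\quad x\in D.
\end{equation}
Here $f:\R^n\to\R$ and $G:\R^n\to\R^m$ are continuously differentiable, and $C$ is a nonempty closed convex set. About $D$ we assume only that it is nonempty and closed and that we can project onto it. The case $m=0$, in which $x\in D$ is the only constraint, is included.

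Problem \eqref{P} can be treated by augmented Lagrangian methods \cite{JKMW}, by penalty decomposition \cite{KL}, and by constraint dissolving methods \cite{JLSS,LSJ,WXL,XTWT}. For $m=0$, projected gradient descent accumulates at Bouligand stationary points on every closed set \cite{OW,Pau}. All these methods use derivatives. Jia, Lerch, Streif, and Schaller \cite{JLSS} identify the constraint dissolving mapping and its derivative as the main overhead of their method. They conclude by setting the task of finding derivative-free methods for geometric constraints that converge to Mordukhovich stationary points.

If $f$ and $G$ may be evaluated anywhere, finite differences supply the missing derivatives. We solve the harder form of the task, in which they can be evaluated \emph{only on $D$}. This is the situation when a plant cannot heat and cool at once, or when a matrix can only be stored in factored form. The values on $D$ need not determine the gradient. The directions from a point to the rest of $D$ may be almost linearly dependent, and they may change with the point and with the scale. Composing $f$ with the projection does not remove the difficulty, because the result is in general discontinuous.

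Earlier derivative-free methods fall into three groups. The first evaluates freely in a neighborhood of the iterate. Without constraints, it finds an $\eps$-stationary point with $O(n\eps^{-2})$ evaluations \cite{Gra,NS}.

The second group keeps all evaluations feasible by using special structure. The closest work to ours is that of Hough and Roberts \cite{HR}. They build interpolation models inside any closed convex set with nonempty interior and obtain $O(\eps^{-2})$ bounds with a higher power of $n$. Manifolds are treated through retractions \cite{KRZ}. For a recent feasible direction method for smooth inequalities, see \cite{LMZ}.

The third group rejects infeasible trial points. Mesh adaptive direct search \cite{AD} applies to general sets in this way. Its stationarity result needs a nonempty hypertangent cone, which sets without interior do not have. We know of no method with feasible evaluations that has a stationarity guarantee on arbitrary closed sets.

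Our results are the following. Below, $L$ is a Lipschitz constant of the derivatives and $\Delta$ is the initial gap in the merit function.
\begin{enumerate}
\item On every closed set, a point arbitrarily close to an $\eps$-stationary point of the Lagrangian is found with $O(nL\Delta\eps^{-2})$ evaluations, plus an additive logarithmic term (Theorem~\ref{thm:main}). The hidden constant is absolute. This version uses up to $3^n$ projections in each test of its model. With $2n$ projections per test, the bound is $O(n^{3/2}L\Delta\eps^{-2})$.
\item Feasible accumulation points are Mordukhovich stationary under the constraint qualification used in \cite{JLSS} (Theorem~\ref{thm:conv}). For $m=0$ we recover the stationarity guarantees of projected gradient descent: proximal stationarity for Lipschitz gradients (Corollary~\ref{cor:m0}), and Bouligand stationarity for continuous gradients (Theorem~\ref{thm:C1}). The latter needs no problem constants.
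\item In high dimension, every randomized method needs $\Omega(nL\Delta\eps^{-2})$ evaluations, even if it knows $D$ (Theorem~\ref{thm:lower}). The constant in our proximal stationarity estimate is also optimal up to logarithmic factors, for both numbers of projections (Proposition~\ref{prop:trade}).
\end{enumerate}

On a nonconvex set, extrapolation from sampled points can magnify the Taylor error by a factor $\sqrt n$, as it does in misspecified linear bandits \cite{DKWY,LSW}. This forces short steps, so that rebuilding a model at every step would be too expensive. We carry one Jacobian estimate along the whole run, together with an ellipsoidal error bound. Projections decide whether the estimate is accurate on all of $D$, and $f$ and $G$ are evaluated only if it may not be. The number of evaluations is then governed by the \emph{length} of the path and not by the number of steps. The ellipsoidal updates come from set-membership estimation \cite{FH,Sch}, and the Jacobian update is a weighted Broyden update \cite{Bro}. Using an optimization oracle to select informative sample points goes back to Awerbuch and Kleinberg \cite{AK}.

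Section~\ref{sec:pre} fixes the stationarity concepts and defines the models we need. Section~\ref{sec:alg} analyzes the penalty method for given models. Section~\ref{sec:imp} constructs the models and counts evaluations. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $\nabla G$ for the Jacobian of $G$, and $P_D(z)$ for the set of points of $D$ nearest to $z$. The \emph{regular normal cone} $\N_D(x)$ consists of all $v$ with $v^T(y-x)\le o(\|y-x\|)$ for $y\in D$. The \emph{limiting normal cone} $\Nl_D(x)$ consists of all limits of vectors $v^j\in\N_D(x^j)$ with $x^j\to x$ in $D$; see \cite{RW}.

A method has access to two operations. A \emph{projection} returns some element of $P_D(z)$ for a given $z\in\R^n$. An \emph{evaluation} returns $F(x):=(f(x),G(x))$ and is allowed only for $x\in D$. The method is given a point $x^0\in D$, can compute $P_C$, and returns a point of $D$.

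\subsection{Stationarity concepts}
\begin{definition}[\cite{JKMW,Meh}]
Put $\mathcal M(x,z):=\nabla G(x)^T\N_C(G(x)-z)+\Nl_D(x)$. A feasible point $\bar x$ of \eqref{P} is
\begin{enumerate}[(a)]
\item \emph{M-stationary} if $-\nabla f(\bar x)\in\mathcal M(\bar x,0)$;
\item \emph{AM-stationary} if $\dist(-\nabla f(x^j),\mathcal M(x^j,z^j))\to0$ for some $x^j\to\bar x$ and $z^j\to0$;
\item \emph{AM-regular} if $\limsup_{x\to\bar x,\,z\to0}\mathcal M(x,z)\subset\mathcal M(\bar x,0)$.
\end{enumerate}
\end{definition}
Conditions (b) and (c) together imply (a). For $m=0$ there are two stronger notions. A point $\bar x$ is \emph{Bouligand stationary} if $-\nabla f(\bar x)\in\N_D(\bar x)$. It is \emph{proximally stationary} if, for some $c>0$, we have $\nabla f(\bar x)^T(y-\bar x)\ge-c\|y-\bar x\|^2$ for all $y\in D$.

For a radius $\delta>0$ we use the weight
\[
\omega(d):=\delta+\|d\|^2/\delta,\qquad\text{so that}\qquad\omega(d)\ge\max\{\delta,2\|d\|\}.
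\]
Completing the square shows that, for $g\in\R^n$ and $t>0$,
\begin{equation}\label{eq:proj}
\operatorname*{argmin}_{y\in D}\ \big\{g^T(y-x)+t\,\omega(y-x)\big\}=P_D\Big(x-\frac{\delta}{2t}\,g\Big).
\end{equation}
As in nonsmooth optimization \cite{DD}, our method certifies that its output is close to an approximately stationary point.

\begin{lemma}\label{lem:near}
Let $\phi$ be continuously differentiable, and let $x\in D$ satisfy
\[
\phi(y)\ge\phi(x)-\tfrac\eps4\,\omega(y-x)\qquad\forall y\in D .
\]
Then there is $\hat x\in D$ with $\|\hat x-x\|\le\delta$ and $\dist(-\nabla\phi(\hat x),\N_D(\hat x))\le\eps$.
\end{lemma}
\begin{proof}
The function $\phi+\frac{\eps}{2\delta}\|\cdot-x\|^2$ is coercive on $D$, so it has a minimizer $\hat x$ there. With $r:=\|\hat x-x\|$ we get
$\frac{\eps}{2\delta}r^2\le\phi(x)-\phi(\hat x)\le\frac{\eps\delta}4+\frac{\eps}{4\delta}r^2$,
hence $r\le\delta$. Fermat's rule gives $-\nabla\phi(\hat x)-\frac\eps\delta(\hat x-x)\in\N_D(\hat x)$.
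\end{proof}

\subsection{Linear models on nonconvex sets}
Fix a penalty parameter $\beta>0$. We equip $\R\times\R^m$ with the norm $\|(u,v)\|_\beta:=|u|+\beta\|v\|$ and use the same symbol for the induced norm of matrices.

\begin{assumption}\label{ass}
There are known constants $L,M>0$ such that the following hold.
\begin{enumerate}[(a)]
\item For all $x,y\in D$,
\[
\|\nabla F(y)-\nabla F(x)\|_\beta\le L\|y-x\|,\quad
\|F(y)-F(x)-\nabla F(x)(y-x)\|_\beta\le\tfrac L2\|y-x\|^2 .
\]
\item $\|\nabla F(x)\|_\beta\le M$ for all $x\in D$. If $m=0$, this is required only at $x^0$.
\item $\Delta:=f(x^0)+\beta\dist_C(G(x^0))-\inf_Df$ is finite.
\end{enumerate}
\end{assumption}
Part (a) holds with $L=L_f+\beta L_G$ if $\nabla f$ and $\nabla G$ have Lipschitz constants $L_f$ and $L_G$ on the convex hull of $D$.

\begin{definition}\label{def:model}
A matrix $J\in\R^{(1+m)\times n}$ is an \emph{$\eta$-model} at $x\in D$ if
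\[
\|(\nabla F(x)-J)(y-x)\|_\beta\le\tfrac\eta2\,\omega(y-x)\qquad\forall y\in D .
\]
\end{definition}
This is a global counterpart of the fully linear models in \cite{HR}. The matrix $J$ may be far from $\nabla F(x)$ in directions in which $D$ is thin. If $L\delta\le\eta$, Assumption~\ref{ass}(a) gives
\begin{equation}\label{eq:model}
\|F(y)-F(x)-J(y-x)\|_\beta\le\eta\,\omega(y-x)\qquad\forall y\in D .
\end{equation}

\section{Algorithm and convergence}\label{sec:alg}
In this section we take the models as given. For a feasibility tolerance $\zeta>0$, let
\[
\psi(v):=\min_w\Big\{\dist_C(w)+\frac{\|v-w\|^2}{2\zeta}\Big\},\qquad
\nabla\psi(v)=\frac{v-P_C(v)}{\max\{\zeta,\dist_C(v)\}} .
\]
This Moreau envelope satisfies $0\le\psi\le\dist_C$. It is $1$-Lipschitz, and its gradient is $\zeta^{-1}$-Lipschitz. The method takes projected gradient steps for $f+\beta\psi\circ G$. To avoid an evaluation in every step, it predicts the value of $G$ by a vector $v^k$ and keeps a bound $r_k$ on the prediction error.

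\begin{algorithm}[Derivative-free penalty method]\label{alg:main}
Given $\eps,\delta,\beta,\zeta>0$, set $\eta:=\eps/16$, $v^0:=G(x^0)$, and $r_0:=0$. For $k=0,1,\dots$ do the following.
\begin{enumerate}[1.]
\item Obtain an $\eta$-model $J_k$ at $x^k$. Let $a_k^T$ be its first row and $B_k$ the remaining rows.
\item Set $\lambda^k:=\beta\nabla\psi(v^k)$ and $g^k:=a_k+B_k^T\lambda^k$. Compute $y^k\in P_D\big(x^k-\frac{\delta}{6\eta}g^k\big)$ and set $d^k:=y^k-x^k$.
\item If $(g^k)^Td^k+3\eta\,\omega(d^k)\ge0$, return $(x,\lambda,v):=(x^k,\lambda^k,v^k)$.
\item Set $x^{k+1}:=y^k$, $v^{k+1}:=v^k+B_kd^k$, and $r_{k+1}:=r_k+\eta\,\omega(d^k)$.
\item If $r_{k+1}>\beta\zeta$, \emph{reset} $v^{k+1}:=G(x^{k+1})$ and $r_{k+1}:=0$.
\end{enumerate}
For $m=0$, the quantities $v^k,\lambda^k,r_k$ and Step~5 are omitted.
\end{algorithm}

We write $\mathcal L(x,\lambda):=f(x)+\lambda^TG(x)$.

\begin{proposition}\label{prop:descent}
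Let Assumption~\ref{ass} hold, let $L\delta\le\eta$, and, if $m>0$, let $M^2\delta\le\eta\beta\zeta$.
\begin{enumerate}[(a)]
\item Algorithm~\ref{alg:main} stops after at most $\Delta/(\eta\delta)$ steps, of total length at most $\Delta/(2\eta)$. It makes at most $\Delta/(\beta\zeta)$ resets.
\item The output satisfies
\begin{equation}\label{eq:cert}
\mathcal L(y,\lambda)\ge\mathcal L(x,\lambda)-\tfrac\eps4\,\omega(y-x)\qquad\forall y\in D .
\end{equation}
In particular, some $\hat x\in D$ satisfies
\begin{equation}\label{eq:kkt}
\|\hat x-x\|\le\delta,\qquad\dist\big(-\nabla f(\hat x)-\nabla G(\hat x)^T\lambda,\ \N_D(\hat x)\big)\le\eps .
\end{equation}
\item We have $\|v-G(x)\|\le\zeta$, $\lambda\in\N_C(P_C(v))$, and $\|\lambda\|\le\beta$. If $\|\lambda\|<\beta$, then $\|G(x)-P_C(v)\|\le2\zeta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Consider an iteration that does not stop, and drop the index $k$. Since $\|\lambda\|\le\beta$,
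\[
3\eta\,\omega(d)<-g^Td\le\|Jd\|_\beta .
\]
If $m>0$, Definition~\ref{def:model} therefore gives $\|Jd\|_\beta\le M\|d\|+\frac16\|Jd\|_\beta$. Hence $\|Jd\|_\beta\le\frac65M\|d\|$ and
\begin{equation}\label{eq:curv}
\frac{\beta}{2\zeta}\|Bd\|^2\le\frac{\|Jd\|_\beta^2}{2\beta\zeta}\le\frac{M^2\|d\|^2}{\beta\zeta}\le\eta\,\omega(d).
\end{equation}
Define $\Psi_k:=f(x^k)+\beta\psi(v^k)+\beta\|v^k-G(x^k)\|$. By \eqref{eq:model}, the Lipschitz continuity of $\nabla\psi$, and \eqref{eq:curv}, Step~4 changes $\Psi$ by at most
\[
g^Td+\eta\,\omega(d)+\frac{\beta}{2\zeta}\|Bd\|^2\le-\eta\,\omega(d).
\]
A reset does not increase $\Psi$, because $\psi$ is $1$-Lipschitz. Since $\Psi_k\ge\inf_Df$ and $\Psi_0\le\inf_Df+\Delta$, the steps taken satisfy $\eta\sum_k\omega(d^k)\le\Delta$. The first two bounds follow from $\omega(d)\ge\max\{\delta,2\|d\|\}$. The third follows because each reset uses up more than $\beta\zeta$ of this sum.

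(b) By \eqref{eq:proj} and the stopping test, $g^T(y-x)\ge-3\eta\,\omega(y-x)$ for all $y\in D$. Together with \eqref{eq:model} and $\|\lambda\|\le\beta$, this gives \eqref{eq:cert}, since $4\eta=\eps/4$. Lemma~\ref{lem:near} gives \eqref{eq:kkt}.

(c) Induction with \eqref{eq:model} shows $\beta\|v^k-G(x^k)\|\le r_k\le\beta\zeta$. The other claims follow from the formula for $\nabla\psi$. In particular, $\|\lambda\|<\beta$ forces $\dist_C(v)<\zeta$.
\end{proof}

Parts (a) and (b) of the next theorem are the guarantees that \cite{JKMW,JLSS} obtain with derivatives.

\begin{theorem}\label{thm:conv}
Consider runs of Algorithm~\ref{alg:main} that satisfy the hypotheses of Proposition~\ref{prop:descent}. In (a) and (b), let $\eps_j,\delta_j,\zeta_j\to0$, and let $\bar x$ be an accumulation point of the outputs.
\begin{enumerate}[(a)]
\item If $\bar x$ is feasible, it is AM-stationary. If it is also AM-regular, it is M-stationary.
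\item If $\beta_j\to\infty$, then $\bar x$ is M-stationary for the minimization of $\frac12\dist_C^2\circ\,G$ over $D$.
\item Suppose that $D$ is compact and that, for all $x\in D$,
\begin{equation}\label{eq:ecq}
\mu\in\N_C(P_C(G(x))),\quad-\nabla G(x)^T\mu\in\Nl_D(x)\quad\Longrightarrow\quad\mu=0 .
\end{equation}
Then there are $\beta_0,\eps_0>0$ such that every run with $\beta\ge\beta_0$ and $\eps,\delta,\zeta\le\eps_0$ returns $\|\lambda\|<\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Denote the outputs by $(x^j,\lambda^j,v^j)$, and pass to a subsequence with $x^j\to\bar x$. By Proposition~\ref{prop:descent}, $\hat x^j\to\bar x$ and $v^j\to G(\bar x)$.

(a) The vectors $z^j:=G(\hat x^j)-P_C(v^j)$ tend to zero, and $\lambda^j\in\N_C(G(\hat x^j)-z^j)$. So \eqref{eq:kkt} gives AM-stationarity.

(b) The claim is trivial for feasible $\bar x$. Otherwise $\lambda^j/\beta_j$ tends to a positive multiple of $G(\bar x)-P_C(G(\bar x))$. Divide the second inequality of \eqref{eq:kkt} by $\beta_j$ and pass to the limit.

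(c) If the claim fails, there are runs with $\eps_j,\delta_j,\zeta_j\to0$ and $\|\lambda^j\|=\beta_j\to\infty$. By compactness we may assume $x^j\to\bar x$ and $\lambda^j/\beta_j\to\mu$ with $\|\mu\|=1$. Then $\mu\in\N_C(P_C(G(\bar x)))$, and the limit taken in (b) gives $-\nabla G(\bar x)^T\mu\in\Nl_D(\bar x)$. This contradicts \eqref{eq:ecq}.
\end{proof}

\section{Implementation of linear models for nonconvex sets}\label{sec:imp}
We now realize Step~1 of Algorithm~\ref{alg:main}. Let $\U$ be a finite set of unit vectors and let $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:cos}
\max_{u\in\U}u^Tp\ge\theta\|p\|\qquad\forall p\in\R^n .
\end{equation}
We use two choices.
\begin{itemize}
\item The vectors $\pm e_1,\dots,\pm e_n$ give $\theta=n^{-1/2}$ and $|\U|=2n$.
\item A maximal set of unit vectors with mutual distances at least $1$ gives $\theta=1/2$. A comparison of volumes shows $|\U|\le3^n$.
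\end{itemize}
Unlike the poll set of a direct search method, $\U$ is used for projections only. For a positive definite matrix $H$ we write $\|p\|_H:=(p^THp)^{1/2}$.

\subsection{Tracking the Jacobian}
\begin{algorithm}[Model update]\label{alg:model}
Set $\sigma:=\theta\eta/2$ and $\tau:=\sigma/2$. The procedure stores a triple $(x,J,H)$, initially $(x^0,0,M^2I)$. When a model is requested at $x^+\in D$, do the following.
\begin{enumerate}[1.]
\item \emph{Move.} With $t:=L\|x^+-x\|/\tau$, replace $H$ by $(1+t)(H+t\tau^2I)$ and $x$ by $x^+$.
\item \emph{Test.} For each $u\in\U$ compute $y_u\in P_D\big(x+\frac{\delta}{2\sigma}H^{1/2}u\big)$. If $\|y_u-x\|_H\le\sigma\,\omega(y_u-x)$ for all $u$, return $J$.
\item \emph{Cut.} Otherwise choose $d=y_u-x$ with $\|d\|_H>\sigma\,\omega(d)$ and evaluate $b:=F(y_u)-F(x)$. Replace $J$ and $H$ by
\[
J^+:=J+\frac{(b-Jd)\,d^TH}{\|d\|_H^2},\qquad
H^+:=\Big(1+\frac1n\Big)\Big(H-\frac{15}{16}\,\frac{Hdd^TH}{\|d\|_H^2}\Big),
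\]
and go to Step~2.
\end{enumerate}
\end{algorithm}
Both updates keep $H$ positive definite. The role of $H$ is expressed by the inequality
\begin{equation}\label{eq:inv}
\|(\nabla F(x)-J)p\|_\beta\le\|p\|_H\qquad\forall p\in\R^n,
\end{equation}
which holds initially if $\|\nabla F(x^0)\|_\beta\le M$.

\begin{lemma}\label{lem:inv}
Suppose that \eqref{eq:inv} holds.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass}(a), it still holds after a move.
\item It still holds after a cut, provided that
\begin{equation}\label{eq:meas}
\|b-\nabla F(x)d\|_\beta\le\frac{\sigma}{4\sqrt n}\,\omega(d).
\end{equation}
\item If the test is passed, then $J$ is an $\eta$-model at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\|(\nabla F(x^+)-J)p\|_\beta\le\|p\|_H+t\tau\|p\|$. By the Cauchy--Schwarz inequality, the square of the right side is at most $(1+t)(\|p\|_H^2+t\tau^2\|p\|^2)$.

(b) Write $p=p'+sd$ with $d^THp'=0$. Then $J^+p=Jp'+sb$. By \eqref{eq:inv}, \eqref{eq:meas}, and $\sigma\,\omega(d)<\|d\|_H$,
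\[
\|(\nabla F(x)-J^+)p\|_\beta^2\le\Big(\|p'\|_H+\frac{|s|\,\|d\|_H}{4\sqrt n}\Big)^2
\le\Big(1+\frac1n\Big)\Big(\|p'\|_H^2+\frac{s^2\|d\|_H^2}{16}\Big)=\|p\|_{H^+}^2 .
\]

(c) By \eqref{eq:proj}, $y_u$ maximizes $u^TH^{1/2}(y-x)-\sigma\,\omega(y-x)$ over $y\in D$. The test shows that each of these maxima is nonpositive. By \eqref{eq:cos}, $\theta\|y-x\|_H\le\sigma\,\omega(y-x)$ for all $y\in D$. Now use \eqref{eq:inv} and $\sigma/\theta=\eta/2$.
\end{proof}

The next bound does not involve $D$, $\delta$, or the number of requests.

\begin{lemma}\label{lem:count}
Let models be requested at $x^0,\dots,x^K$, and put $\ell:=\sum_k\|x^{k+1}-x^k\|$. Whatever values the evaluations return, the total number of cuts is at most
\[
2n\log\Big(1+\frac{2M}{\sigma}\Big)+\frac{4nL\ell}{\sigma}.
\]
\end{lemma}
\begin{proof}
Put $A:=H+\tau^2I$ and $\Phi:=\log\det(A/\tau^2)\ge0$. Initially $\Phi\le2n\log(1+2M/\sigma)$. After a move, the new matrix satisfies $A^+\preceq(1+t)^2A$. Hence $\Phi$ grows by at most $2nt=4nL\|x^+-x\|/\sigma$.

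It remains to show that a cut lowers $\Phi$ by at least $1$. With $q:=Hd/\|d\|_H$ we have
\[
A^+\preceq\Big(1+\frac1n\Big)\Big(A-\frac{15}{16}qq^T\Big).
\]
The cut direction satisfies $\|d\|_H>2\sigma\|d\|=4\tau\|d\|$. Since $HA^{-1}H\succeq H-\tau^2I$, it follows that
\[
q^TA^{-1}q\ge1-\frac{\tau^2\|d\|^2}{\|d\|_H^2}\ge\frac{15}{16}.
\]
Therefore $\det A^+/\det A\le e\,(1-(15/16)^2)=31e/256<1/e$.
\end{proof}

\subsection{Evaluation complexity}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $D$ be any nonempty closed set, and let Assumption~\ref{ass} hold. Choose any $\delta>0$ with
\[
\delta\le\frac{\theta\eps}{64\sqrt n\,L}\qquad\text{and, if $m>0$,}\qquad\delta\le\frac{\eps\beta\zeta}{16M^2}.
\]
Then Algorithm~\ref{alg:main}, with models from Algorithm~\ref{alg:model}, returns an output with the properties in Proposition~\ref{prop:descent}. It evaluates $F$ only on $D$. The number of evaluations is at most
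\[
N:=\frac{2048\,nL\Delta}{\theta\eps^2}+4n\log\Big(1+\frac{64M}{\theta\eps}\Big)
\]
if $m=0$, and at most $N+1+\Delta/(\beta\zeta)$ if $m>0$. The number of projections is at most $(|\U|+1)\big(N+1+16\Delta/(\eps\delta)\big)$.
\end{theorem}
\begin{proof}
Here $\sigma=\theta\eps/32$, so the first condition on $\delta$ reads $L\delta\le\sigma/(2\sqrt n)$. It implies $L\delta\le\eta$. It also implies \eqref{eq:meas} for every cut, because
\begin{equation}\label{eq:taylor}
\|b-\nabla F(x)d\|_\beta\le\frac L2\|d\|^2\le\frac{\sigma}{4\sqrt n}\,\frac{\|d\|^2}{\delta}.
\end{equation}
By Lemmas~\ref{lem:inv} and~\ref{lem:count}, every request ends with an $\eta$-model. So Proposition~\ref{prop:descent} applies. It gives at most $16\Delta/(\eps\delta)$ steps, of total length $\ell\le8\Delta/\eps$. By Lemma~\ref{lem:count} there are at most $N/2$ cuts, and each needs two evaluations. The only other evaluations are $G(x^0)$ and the resets. Finally, each test leads to a cut or ends a request, and each iteration adds one further projection.
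\end{proof}

The two choices of $\U$ give $O(n\eps^{-2})$ and $O(n^{3/2}\eps^{-2})$ evaluations. The distance $\delta$ in \eqref{eq:kkt} can be made arbitrarily small without changing these bounds. Under the hypotheses of Theorem~\ref{thm:conv}(c), we may fix $\beta\ge\beta_0$ and take $\zeta=\eps$. For small $\eps$ and $\delta$, the output is then $2\eps$-feasible as well, at the same order of cost.

For $m=0$, the largest admissible radius gives a stronger form of stationarity and tolerates errors in the function values.

\begin{corollary}\label{cor:m0}
Let $m=0$, let Assumption~\ref{ass} hold, and set $\rho:=16\sqrt n\,L/\theta$ and $\delta:=\eps/(4\rho)$. Suppose that each evaluation has an error of at most $\nu\le2^{-14}\theta^2\eps^2/(nL)$. Then the method uses at most $N$ evaluations and $O(|\U|(N+1))$ projections, and it returns $x\in D$ with
\begin{equation}\label{eq:prox}
f(y)\ge f(x)-\rho\|y-x\|^2-\frac{\eps^2}{16\rho}\qquad\forall y\in D .
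\end{equation}
As $\eps\to0$, every accumulation point of such outputs is proximally stationary.
\end{corollary}
\begin{proof}
The errors add at most $2\nu\le\sigma\delta/(4\sqrt n)$ to the bound \eqref{eq:taylor}, so \eqref{eq:meas} still holds. For $m=0$, function values are used nowhere else. Hence the proof of Theorem~\ref{thm:main} applies, and $16\Delta/(\eps\delta)\le N$. Inequality \eqref{eq:prox} is \eqref{eq:cert}. At an accumulation point $\bar x$ it holds without its last term. Assumption~\ref{ass}(a) then gives $\nabla f(\bar x)^T(y-\bar x)\ge-(\rho+L/2)\|y-\bar x\|^2$ on $D$.
\end{proof}

For $\theta=1/2$, the attainable accuracy is thus of order $\sqrt{nL\nu}$, as for forward differences in $\R^n$.

The corollary also applies to the subproblems of the constraint dissolving method in \cite{JLSS}, whenever their objectives $f\circ\mathcal A+\frac\beta2\dist_C^2\circ\,G$ satisfy Assumption~\ref{ass}. No derivative of the dissolving mapping $\mathcal A$ is computed. The points $\hat x$ from \eqref{eq:kkt} are admissible iterates of that method. For $\delta\to0$, they have the same accumulation points as the computed points.

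\subsection{Objectives without Lipschitz gradient}
Let $m=0$. We now assume only that $f$ is continuously differentiable. For $i\ge1$ put $\eta_i:=2^{-i}$ and $\delta_i:=8^{-i}$, and let $\sigma_i$ and $\omega_i$ be the corresponding $\sigma$ and $\omega$. Fix an enumeration of all pairs $(i,j)$ of positive integers.

\begin{algorithm}[Parameter-free variant]\label{alg:free}
At the iterate $x^k$, try the pairs $(i,j)$ in order, starting from the first.
\begin{enumerate}[1.]
\item Run Steps~2 and~3 of Algorithm~\ref{alg:model} from the triple $(x^k,0,I)$ with $\eta_i$ and $\delta_i$. Let $g^T$ be the result.
\item With $t:=2^{-j}$, compute $y\in P_D\big(x^k-\frac{\delta_i}{2t}g\big)$.
\item If $f(y)\le f(x^k)-t\delta_i/2$, the pair \emph{succeeds} and $x^{k+1}:=y$. Otherwise try the next pair.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:C1}
Let $D$ be closed and $f$ continuously differentiable. If no pair succeeds at $x^k$, then $x^k$ is Bouligand stationary. Otherwise every accumulation point of $\{x^k\}$ is Bouligand stationary.
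\end{theorem}
\begin{proof}
Let $\bar x$ be the point in question. Let $S:=\{x\in D:\|x-\bar x\|\le1\}$, and let $M'\ge1$ bound $\|\nabla f\|$ on $S$.

We first estimate the error of $g$ at a point $x\in S$. By Lemma~\ref{lem:count} there are at most $2n\log(1+2/\sigma_i)$ cuts. Each multiplies $\|H\|$ by at most $1+1/n$, so $\|H^{1/2}\|\le1+2/\sigma_i$ throughout. A cut direction satisfies $\sigma_i\|d\|^2/\delta_i<\|d\|_H$, and hence
\[
\|d\|\le\delta_i(1+2/\sigma_i)/\sigma_i=O(2^{-i}).
\]
By uniform continuity of $\nabla f$ on bounded sets, there are $\kappa_i\to0$, independent of $x\in S$, such that every cut satisfies $|b-\nabla f(x)^Td|\le\kappa_i\,\omega_i(d)$.

Put $K_i:=\max\{M',4\sqrt n\,\kappa_i/\sigma_i\}$. The matrix $H$ and the cut directions do not depend on the function values, and $J$ is linear in these values. So we may apply Lemma~\ref{lem:inv}(b),(c) to $f/K_i$. This gives
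\begin{equation}\label{eq:C1}
|(\nabla f(x)-g)^T(y-x)|\le\eps_i\,\omega_i(y-x)\quad\forall y\in D,\qquad\eps_i:=K_i\eta_i/2\to0 .
\end{equation}

Fix $j$ and $t=2^{-j}$. We claim that, for all large $i$, failure of $(i,j)$ at $x\in S$ implies
\begin{equation}\label{eq:fail}
\nabla f(x)^T(y-x)\ge-2t\,\omega_i(y-x)\qquad\forall y\in D .
\end{equation}
Let $\eps_i\le t/4$ and suppose that \eqref{eq:fail} is false. By \eqref{eq:C1} and \eqref{eq:proj}, the trial step $d$ satisfies $g^Td<-t\,\omega_i(d)$. Hence $\nabla f(x)^Td<-\frac34t\,\omega_i(d)$, which forces $\|d\|\le4M'\delta_i/(3t)$. For large $i$, the Taylor remainder of $f$ along $d$ is therefore at most $\frac t4\omega_i(d)$, uniformly on $S$. Then $f(x+d)\le f(x)-t\delta_i/2$, so the pair succeeds. This proves the claim.

If the sequence is infinite, then $f(x^k)$ decreases to $f(\bar x)$, so each pair succeeds only finitely often. A given pair is thus tried, and fails, at all late iterates. In both cases we conclude that \eqref{eq:fail} holds at $\bar x$ for all large $i$.

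For $y\in D\setminus\{\bar x\}$ close to $\bar x$, choose $i$ with $\delta_i\le\|y-\bar x\|<8\delta_i$. Then $\nabla f(\bar x)^T(y-\bar x)\ge-18t\|y-\bar x\|$. As $j$ was arbitrary, $-\nabla f(\bar x)\in\N_D(\bar x)$.
\end{proof}

\section{Lower bounds}\label{sec:low}
In this section $m=0$, evaluations are exact, and methods may be randomized. We call a function \emph{$L$-smooth} if its gradient is $L$-Lipschitz on the whole space. Hard instances are defined on $D$ and then extended.

\begin{lemma}\label{lem:wells}
Let $S\subset\R^n$, $a:S\to\R$, $g:S\to\R^n$, and $K>0$ satisfy
\[
|a(y)-a(x)-g(x)^T(y-x)|\le K\|y-x\|^2,\qquad\|g(y)-g(x)\|\le K\|y-x\|
\]
for all $x,y\in S$. Then $a$ has a $5K$-smooth extension whose gradient on $S$ is $g$.
\end{lemma}
\begin{proof}
By the theorem of Wells \cite{Wel} (see also \cite{LeG}), a $\Lambda$-smooth extension with gradient $g$ on $S$ exists if, for all $x,y\in S$,
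\[
a(y)-a(x)-\tfrac12(g(x)+g(y))^T(y-x)\le\tfrac\Lambda4\|y-x\|^2-\tfrac1{4\Lambda}\|g(y)-g(x)\|^2 .
\]
The left side is at most $K\|y-x\|^2$. For $\Lambda=5K$, the right side is at least $\frac65K\|y-x\|^2$.
\end{proof}

\subsection{The number of evaluations}
Like the first-order lower bound in \cite{CDHS}, our instance must be solved in stages and needs a sufficiently large dimension. We use the set $D$ to make each stage cost $\Omega(n)$ evaluations.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1$ with the following property. Let
\[
T:=\Big\lfloor\frac{L\Delta}{5760\,\eps^2}\Big\rfloor\ge1\qquad\text{and}\qquad n\ge c_1T\log(2T).
\]
Then there are a finite union of segments $D\subset\R^n$, a point $x^0\in D$, and a finite family of $L$-smooth functions $f$ with $f(x^0)-\min_Df\le\Delta$ and $\|\nabla f(x^0)\|\le25\eps$, such that the following holds. Suppose that a method knows $D$ and makes at most $nT/400$ evaluations. Then, for some $f$ in the family, with probability more than $1/2$ its output has distance more than $\eps/L$ from every $x\in D$ with $\dist(-\nabla f(x),\Nl_D(x))\le\eps$.
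\end{theorem}
\begin{proof}
Put $k:=\lfloor(n-1)/16\rfloor-1$. For large $c_1$ we have $k\ge\max\{12,n/32\}$.

\emph{The set.} Take the complete $k$-ary tree of depth $T$, with edge set $E$ and edges of unit length. Represent each point of the tree by the vector $\xi\in[0,1]^E$, where $\xi_e$ is the fraction of $e$ traversed on the way from the root. The depth of $\xi$ is then $\|\xi\|_1$, and distance in the tree is the $\ell_1$ distance.

Consider two kinds of subspaces of $\R^E$: those spanned by the coordinate vectors of the edges at one node, and those spanned by the endpoints of two edges. There are at most $6k^{2T}$ of them, and their dimensions are at most $(n-1)/16$. Let $R$ be an $(n-1)\times|E|$ matrix with independent $N(0,\frac1{n-1})$ entries. On one such subspace, all singular values of $R$ lie in $[\frac12,\frac32]$ with probability at least $1-2e^{-(n-1)/32}$ \cite[Theorem~II.13]{DS}. For large $c_1$, a union bound yields an $R$ for which this holds on all of them. In particular,
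\begin{equation}\label{eq:bilip}
\tfrac12\|\xi-\xi'\|\le\|R\xi-R\xi'\|\le\tfrac32\|\xi-\xi'\|
\end{equation}
for all points $\xi,\xi'$ of the tree. Let $D_1\subset\R^n$ be the set of all points $(\|\xi\|_1,R\xi)$.

\emph{The functions.} Fix a leaf $s\in\{0,1\}^E$ and put $a(R\xi):=s^T\xi$. At a node $u$, at most two edges have $s_e=1$. Hence there is $g_u\in\R^{n-1}$ with $\|g_u\|\le2\sqrt2<3$ and $(R^Tg_u)_e=s_e$ for all edges $e$ at $u$. Define $g(R\xi)$ by linear interpolation of these vectors along the edges. On each edge it is $6$-Lipschitz in $\xi$.

We claim that, with $r:=\|\xi'-\xi\|$,
\begin{equation}\label{eq:jets}
|s^T(\xi'-\xi)-g(R\xi)^TR(\xi'-\xi)|\le9r^2,\qquad\|g(R\xi')-g(R\xi)\|\le9r .
\end{equation}
There are three cases.
\begin{itemize}
\item Let $r\ge1$. The vector $\xi'-\xi$ has at most two non-integer entries, so $|s^T(\xi'-\xi)|\le\|\xi'-\xi\|_1\le r^2+\frac12$. Both bounds follow from $\|g\|\le3$ and \eqref{eq:bilip}.
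\item Let both points lie on one edge. Then the first expression is zero and the second is at most $6r$.
\item In the remaining case, the connecting path contains no whole edge. So the points lie on two edges with a common node $u$, at distances $t,t'$ from $u$ with $t^2+t'^2=r^2$. Then $s^T(\xi'-\xi)=g_u^TR(\xi'-\xi)$. The two expressions are at most $6t\cdot\frac32r$ and $6(t+t')$.
\end{itemize}
This proves \eqref{eq:jets}. By \eqref{eq:bilip} and Lemma~\ref{lem:wells} with $K=36$, the function $a$ has a $180$-smooth extension to $\R^{n-1}$.

The function $f_s(t,z):=t-2a(z)$ is $360$-smooth, and its gradient at the root has norm at most $\sqrt{37}$. On $D_1$ it equals
\[
\|\xi\|_1-2s^T\xi=\|\xi-s\|_1-T .
\]
From any point other than the leaf $s$, move toward $s$ at unit speed in the tree. Then $f_s$ decreases at rate $1$, and the speed in $\R^n$ is less than $2$. Hence $\dist(-\nabla f_s,\N_{D_1})\ge\frac12$ at all these points. By passing to limits, the same holds for $\Nl_{D_1}$.

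Now put $B:=1440\eps/L$, $D:=BD_1$, $x^0:=0$, and $f:=4\eps Bf_s(\cdot/B)$. Then $f$ is $L$-smooth, $\|\nabla f(0)\|\le25\eps$, and the gap is $4\eps BT\le\Delta$. The stationarity residual is at least $2\eps$ except at the image of $s$. Images of distinct leaves are more than $2\eps/L$ apart. A successful output therefore identifies $s$.

\emph{Counting.} Let $s$ be uniformly random, and fix the random choices of the method. If $s'$ is a leaf below $\xi$, then $s^T\xi=\min\{\|\xi\|_1,s^Ts'\}$. So we may assume that the method queries exactly $N:=\lfloor kT/12\rfloor$ leaves $s'$. For each, it learns the length $s^Ts'$ of the initial path shared with $s$.

The running maxima of the answers determine all answers. Indeed, if the maximum so far is $p$, then the first $p$ edges of $s$ are known. A query that leaves this known path has a predictable answer. For any other query, the answer is the new maximum.

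The running maxima form a nondecreasing sequence in $\{0,\dots,T\}$. So the number of possible outputs is at most
\[
\binom{N+T}{T}\le\Big(\frac{e(N+T)}T\Big)^T\le\Big(\frac{ek}6\Big)^T<\frac{k^T}2 .
\]
There are $k^T$ leaves, so the method succeeds for fewer than half of them. Averaging over its random choices completes the proof.
\end{proof}

On these instances, the logarithmic term of Theorem~\ref{thm:main} with $\theta=1/2$ is $O(n)$. The upper and lower bounds therefore agree up to an absolute constant.

\subsection{The constant in proximal stationarity}
Corollary~\ref{cor:m0} gives \eqref{eq:prox} with $\rho=32\sqrt n\,L$ for exponentially many projections, and with $\rho=16nL$ for polynomially many. With exact gradients, $\rho=O(L)$ is possible. We show that both losses are unavoidable. For $\eps=4\rho$, inequality \eqref{eq:prox} reads
\begin{equation}\label{eq:prox1}
f(y)\ge f(x)-\rho\|y-x\|^2-\rho\qquad\forall y\in D .
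\end{equation}
If $M,\Delta=O(\rho)$, both versions of our method achieve this with $O(n\log(2n))$ evaluations.

\begin{proposition}\label{prop:trade}
Let $n\ge3$, $\rho\ge L$, and $N_1,N_2\ge2$. Consider a method that makes at most $N_1$ evaluations and $N_2$ projections. Suppose that it achieves \eqref{eq:prox1} with probability at least $1/2$ for every finite $D$ and every $L$-smooth $f$ with $\|\nabla f(x^0)\|\le7\rho$ and $\Delta\le21\rho$. Then, for an absolute constant $c>0$,
\[
\rho\ge cL\,\sqrt{\frac n{\log N_1}}\ \max\Big\{1,\sqrt{\frac n{\log N_2}}\Big\}.
\]
\end{proposition}
The first half of the proof is the argument of \cite{DKWY,LSW}. The second half combines it with the hidden spike used in lower bounds for the diameter of a convex body \cite{BGK}.

\begin{proof}
We use two facts. First, a uniformly random unit vector $a\in\R^k$ satisfies $|a^Tb|>t\|b\|$ with probability at most $2e^{-kt^2/2}$. Second, suppose that the points of $D$ have mutual distances at least $1$. By Lemma~\ref{lem:wells}, a function that is within $t$ of a linear function on $D$ has a $10t$-smooth extension, whose gradient on $D$ is that of the linear function.

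\emph{First bound.} Put $K:=4(N_1+1)$ and $\gamma:=2\sqrt{(\log K)/n}$. We show that $\rho\ge L/(50\gamma)$. Since $\rho\ge L$, we may assume $\gamma\le\frac12$. By the first fact there is a set $D=\{a_1,\dots,a_K\}$ of unit vectors with $|a_i^Ta_j|\le\gamma$ for $i\ne j$. Their squared distances lie in $[1,3]$.

Choose $s$ uniformly, and let $f(a_s):=-5\rho$ and $f(a_i):=0$ for $i\ne s$. This function is within $5\rho\gamma$ of $-5\rho\,a_s^Tx$, so it extends $50\rho\gamma$-smoothly. Only $x=a_s$ satisfies \eqref{eq:prox1}. The method returns this point with probability at most $(N_1+1)/K=\frac14$. Hence $50\rho\gamma>L$.

\emph{Second bound.} Put $k:=\lfloor(n-1)/2\rfloor$ and
\[
\gamma:=\sqrt{2\log(16(N_1+1))/k},\qquad\vartheta:=4\sqrt{2\log(16N_2)/k}.
\]
If $\vartheta>1$, then $n/\log N_2$ is bounded and the first bound suffices. So let $\vartheta\le1$. Let $W$ be a maximal set of unit vectors in $\R^k$ with mutual distances at least $1$. In $\R\times\R^k\times\R^k\subset\R^n$ define
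\[
D_0:=\{(\iota,\iota w,\vartheta w):\iota=\pm1,\ w\in W\},\qquad y_a:=(0,0,2a),\qquad D:=D_0\cup\{y_a\},
\]
where $a$ is a uniformly random unit vector. Fix $x^0\in D_0$.

Let $f:=0$ at the points of $D_0$ with $|a^Tw|\le\gamma$. At the other points of $D$, let $f(z_0,z_1,z_2):=-7\rho\,a^Tz_2$. By the second fact, $f$ extends $70\rho\vartheta\gamma$-smoothly, with $\|\nabla f(x^0)\|=7\rho$ and $\Delta\le21\rho$. We have $f(y_a)=-14\rho$ and $\|y_a-x\|^2\le11$ on $D_0$. So no point of $D_0$ with value $0$ satisfies \eqref{eq:prox1}.

Consider a projection query $z=(z_0,z_1,z_2)$. Choose $w\in W$ with $w^Tz_2\ge\|z_2\|/2$, and choose $\iota$ with $\iota(z_0+w^Tz_1)\ge0$. The corresponding $x\in D_0$ satisfies
\[
\|z-x\|^2-\|z\|^2\le3-\vartheta\|z_2\|,\qquad\text{whereas}\qquad\|z-y_a\|^2-\|z\|^2=4-4a^Tz_2 .
\]
Thus $P_D(z)=P_{D_0}(z)$ whenever $|a^Tz_2|\le\vartheta\|z_2\|/4$.

Run the method on $D_0$ with the zero function and a fixed rule for ties. This run is independent of $a$. With probability at least $3/4$, all its projection queries satisfy $|a^Tz_2|\le\vartheta\|z_2\|/4$, and all points that it evaluates or returns satisfy $|a^Tw|\le\gamma$. In that event, the run on $(D,f)$ with the same rule for ties is identical and fails. Hence $70\rho\vartheta\gamma>L$, which gives the claim.
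\end{proof}

\section{Conclusions}\label{sec:con}
Restricting all evaluations to an arbitrary closed set does not raise the order $n\eps^{-2}$ known from unconstrained derivative-free optimization, and this order is optimal over closed sets in high dimension. The stationarity guarantees of gradient-based methods for geometric constraints also carry over. The constant in proximal stationarity must deteriorate, by an amount that depends on the number of projections.

Two questions remain open. We do not know whether $O(n\eps^{-2})$ evaluations can be achieved with polynomially many projections; our bound in that case is $O(n^{3/2}\eps^{-2})$. We also do not know the optimal number of evaluations when $n$ is small compared with $L\Delta\eps^{-2}$.

\end{document}
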